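# Persistent abnormal Aubry–Mather sets for control systems with nonholonomic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Aubry–Mather sets of a nonholonomic control system can be invisible to the Hamiltonian flow for a whole open set of Lagrangians. For $2\le m\le d-2$ we construct $m$ real-analytic vector fields on $\mathbb T^d$, satisfying the Hörmander condition, and an open set of Lagrangians with the following property. In every cohomology class, the Aubry set consists of strictly abnormal orbits, and no critical subsolution is Hölder continuous with exponent larger than $1/2$. If $m\le d-3$, the Aubry sets can be unions of quasi-periodic two-tori, and the set of Lagrangians can be open in the $C^r$ topology for any given $r>1$. Hence the nonholonomic analogue of Mañé's conjecture is false. We also prove that a nonsingular flow on a closed connected manifold is the Mather dynamics of some system, for an open set of smooth potentials, if and only if it is minimal and its cohomological equation has Hölder solutions of a fixed exponent. The vector fields are specially chosen and are never perturbed.

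## 1. Introduction

The aim of this paper is to find out how much of Aubry–Mather theory survives under nonholonomic constraints when singular minimizers are allowed. For a Tonelli Lagrangian, minimizing measures are invariant under the Euler–Lagrange flow [19, 20]. The critical Hamilton–Jacobi equation has a subsolution of class $C^1$ [11], and even of class $C^{1,1}$ [4]. Moreover, Mañé [19] conjectured that, for a generic potential, the minimizing measure is carried by a periodic orbit or an equilibrium. See [12] for closing results and [10] for the $C^2$ topology on surfaces.

For driftless systems satisfying the Hörmander condition, the critical constant and weak KAM solutions were constructed in [7, 14, 24]. Cannarsa and Mendico [8] then studied the Aubry and Mather sets, assuming that no nonzero minimizing control is singular. They worked around the problem of finding a $C^1$ critical subsolution. More recently, Bonnard and Mendico [5] defined Aubry–Mather sets of a singular flow. There, an abnormal orbit competes only with other orbits of that flow.

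One might hope that singular curves play no role in long-time minimization, at least for a generic Lagrangian. Strictly abnormal minimizers do exist, but the theorems of Montgomery [21] and Liu–Sussmann [18] concern short arcs, and the basic mechanism behind them weakens with time. Under the constraint $\dot w=y^2\dot q$, a displacement of $y$ of size $T^{-1/2}$, kept for a time $T$, can lower the action by a multiple of $\sqrt T$. The resulting error in $w$ stays bounded, and it can be corrected at bounded cost.

We prove that this hope is unfounded when there are at least two constraints. For $2\le m\le d-2$, Theorem 5.1 gives an analytic system on $\mathbb T^d$ with $m$ controls and an open set of Lagrangians such that, *in every cohomology class*, the following holds.

- The Aubry and Mather sets coincide, and they are unions of members of a fixed finite family of tori.
- Their orbits are strictly abnormal. Thus no Mather measure comes from an invariant measure of the Hamiltonian flow.
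- No critical subsolution is Hölder continuous with exponent larger than $1/2$. When $d=m+2$, none has a continuous horizontal gradient. So the theorem of Fathi and Siconolfi fails even in its horizontal form.

The tori can have any dimension $n$ with $1\le n\le d-m-1$, and any Diophantine frequency of exponent $\tau$. The set of Lagrangians is then open in the $C^r$ topology for any given $r>\tau$, $r\ge1$.

In particular, on $\mathbb T^5$ with two controls, the analogue of Mañé's conjecture fails in every $C^r$ topology with $r>1$ (Corollary 5.1). There is also an open set of sub-Riemannian metrics on a fixed distribution whose stable unit ball is a polytope with irrational vertices, and which have no closed minimal geodesic (Corollary 5.2). Finally, Theorem 6.1 characterizes the nonsingular flows on closed connected manifolds that can persist as Mather dynamics under all small smooth potentials. The condition is a Hölder version of Katok's notion of a cohomology-free flow [17]. For linear flows it is exactly the Diophantine condition.

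The construction has two classical ingredients. One-sided constraints underlie the rigidity of abnormal curves [6, 18, 21]. Making motion cheap only near a few submanifolds is the idea of Hedlund's metrics [15, 2], which yield polytopes with rational vertex directions [1, 16]. The new ingredient is the transversal equation $z''=z^2+|y|^2$. It has a Lyapunov function whose horizontal gradient is bounded, and whose derivative along the flow dominates the *first* power of the distance to the origin. This function absorbs all transversal perturbations that are small in the Lipschitz norm.

Our distributions are not generic: their singular curves have corank at least two, which generic distributions exclude [9]. We make no claim about systems with a single constraint or about the Tonelli case $m=d$.

Section 2 contains the notation and the assumptions. In Section 3 we introduce the local model, which we call a trap. In Section 4 we determine the Aubry and Mather sets of systems with traps. Section 5 proves the main theorem, and Section 6 characterizes persistent Mather dynamics.

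## 2. Assumptions

Let $M$ be a closed connected manifold of dimension $d$. The main case is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We consider trajectory-control pairs $(\gamma,u)$, with $u$ locally square integrable, of
$$\dot\gamma=\sum_{i=1}^m u_if_i(\gamma)=F(\gamma)u .$$

**(F)** The vector fields $f_1,\dots,f_m$ are smooth and linearly independent at each point, and their iterated brackets span $TM$.

The sub-Riemannian distance $d_{\rm SR}$ is then bounded by a constant times a positive power of a Riemannian distance. We write $D_F\chi=(f_1\chi,\dots,f_m\chi)$, and $\mathbf e_i$ denotes a coordinate vector.

**(L)** $L(x,u)$ is the Legendre transform of a function $L^*(x,\xi)$ on $M\times\mathbb R^m$ such that $L^*$ and $D_\xi L^*$ are of class $C^1$ and $C^{-1}I\le D^2_\xi L^*\le CI$.

The Hamiltonian is $H(x,p)=L^*(x,F^*(x)p)$. A trajectory is *normal* if it is the projection of a solution of Hamilton's equations. It is *singular* if it has a nonzero dual arc annihilating $f_1,\dots,f_m$. It is *strictly abnormal* if it is singular and not normal.

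For $r\ge1$ and $g:M\times\mathbb R^m\to\mathbb R$, put $g_\Lambda(x,\xi)=\Lambda^{-2}g(x,\Lambda\xi)$ and
$$\|g\|_r=\sup_{\Lambda\ge1}\Big(\|g_\Lambda\|_{C^r(M\times B_1)}+\|D_\xi g_\Lambda\|_{C^1(M\times B_1)}\Big),$$
with Hölder norms for noninteger $r$. We measure the distance between two Lagrangians by $\|L_1^*-L_2^*\|_r$. This norm controls the usual norms on bounded sets of $\xi$. If $g$ is a polynomial of degree two in $\xi$, it is equivalent to the $C^r$ norm of the coefficients. So small perturbations include all $C^r$-small changes of a metric, a magnetic term or a potential.

A probability measure $\mu$ on $M\times\mathbb R^m$ with finite second moment is *closed* if $\int\langle D_F\varphi,u\rangle\,d\mu=0$ for all smooth $\varphi$. Set
$$\alpha=-\inf\Big\{\int L\,d\mu:\ \mu\text{ closed}\Big\},$$
which has the opposite sign to the constant of [8]. The minimizers are the *Mather measures*. The closure of the union of their supports is the Mather set $\widetilde{\mathcal M}$, with projection $\mathcal M\subset M$.

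Let $A_t(x,x')$ be the least action from $x$ to $x'$ in time $t$. The projected Aubry set is
$$\mathcal A=\Big\{x:\ \liminf_{t\to\infty}\,[A_t(x,x)+\alpha t]=0\Big\}.$$
A *critical subsolution* is a continuous function $\chi$ such that
$$\chi(\gamma(t_1))-\chi(\gamma(t_0))\le\int_{t_0}^{t_1}\big(L(\gamma,u)+\alpha\big)\,dt$$
for all pairs. A pair is *calibrated* if equality holds on every interval. Critical subsolutions are Lipschitz for $d_{\rm SR}$. For smooth $L$ they exist by the weak KAM theorem [24, §§4, 6].

On $\mathbb T^d$, we write $\alpha(c)$, $\mathcal M(c)$, $\mathcal A(c)$ for the objects associated with $L_c=L-\langle c,F(x)u\rangle$, where $c\in\mathbb R^d$.

We need a quantitative form of Friedrichs' lemma [13].

**Lemma 2.1.** *On a closed manifold there are linear operators $\mathcal S_\sigma$, $0<\sigma\le1$, such that $\mathcal S_\sigma\psi(x)$ is an average of $\psi$ over a ball of radius $C\sigma$ about $x$ and is smooth in $(\sigma,x)$. If $\psi$ has a concave modulus of continuity $\varpi$, then*
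$$|\mathcal S_\sigma\psi-\psi|+\sigma|d\mathcal S_\sigma\psi|+\sigma|\partial_\sigma\mathcal S_\sigma\psi|\le C\varpi(\sigma).\tag{2.1}$$
*If moreover $Y$ is a smooth vector field and the distribution $Y\psi$ is a bounded function, then*
$$|Y\mathcal S_\sigma\psi-\mathcal S_\sigma(Y\psi)|\le C_Y\varpi(\sigma).\tag{2.2}$$

*Proof.* Convolve in charts with a standard mollifier $K_\sigma$, and glue the results by a partition of unity. Estimate (2.1) is elementary. In a chart, the commutator in (2.2) equals
$$\int(\psi(x')-\psi(x))\big[(Y(x)-Y(x'))\cdot DK_\sigma(x-x')+K_\sigma(x-x')\operatorname{div}Y(x')\big]dx',$$
which is $O(\varpi(\sigma))$. The derivatives of the partition of unity sum to zero, so they also contribute $O(\varpi(\sigma))$. ∎

**Lemma 2.2.** *Let $\chi$ and $W$ be continuous, let the distribution $D_F\chi$ be bounded, and suppose that $L^*(x,D_F\chi)+W\le E$ a.e. Then, for all closed measures and all pairs,*
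$$\int(L+E-W)\,d\mu\ge0,\qquad \chi(\gamma(t_1))-\chi(\gamma(t_0))\le\int_{t_0}^{t_1}(L+E-W)\,dt .$$

*Proof.* By (2.2) and Jensen's inequality, $L^*(x,D_F\mathcal S_\sigma\chi)+W\le E+o(1)$ uniformly as $\sigma\to0$. Hence $\langle D_F\mathcal S_\sigma\chi,u\rangle\le L+E-W+o(1)$. Integrate and let $\sigma\to0$. ∎

## 3. Traps

**Definition 3.1 (Trap).** Let $N\subset M$ be a closed submanifold carrying a smooth nowhere vanishing vector field $X$. We call $N$ a *trap of order $J\ge2$* if a neighbourhood of $N$ has coordinates
$$(q,y,z,w)\in N\times\mathbb R^k\times\mathbb R\times\mathbb R,\qquad k\ge m-1\ge1,$$
in which $N=\{R=0\}$, where $R=|(y,z,w)|$, and
$$f_1=X+w\,\partial_z+(z^2+|y|^2)\,\partial_w+\mathcal R_1,\qquad f_{i+1}=\partial_{y_i}+\mathcal R_{i+1}\quad(1\le i<m).\tag{3.1}$$
The $q$-components of the remainders $\mathcal R_i$ must be $O(R^J)$, and their other components $O(R^3)$.

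The definition is unchanged when $f_1$, $X$ and $w$ are all replaced by their opposites.

### 3.1. A barrier function

**Lemma 3.1.** *Near a trap $N$ there is a continuous function $\Phi$, vanishing on $N$ and smooth off $N$, such that, off $N$,*
$$R\le C\,f_1\Phi,\qquad |D_F\Phi|^2\le C\,f_1\Phi.\tag{3.2}$$
*In particular, $D_F\Phi$ is bounded.*

*Proof.* For $t\in\mathbb R$ set
$$S=(z^2-zt^2+t^4+|y|^4)^{1/2}\asymp|z|+t^2+|y|^2,\qquad G(t,y,z)=tS,$$
where $\asymp$ means equality up to positive constant factors. For $(t,y,z)\ne0$,
$$G_t=\frac{(z-t^2)^2+2t^4+|y|^4}{S}\asymp S,\qquad G_z=\frac{t(2z-t^2)}{2S},\qquad G_y=\frac{2t|y|^2y}{S}.$$
So $t\mapsto G$ is an increasing bijection of $\mathbb R$, and we define $\Phi(y,z,w)$ by
$$w=G(\Phi,y,z).$$
This function is smooth for $R>0$, and $|\Phi|^3\le C|w|$.

From now on $t=\Phi$ and $R$ is small. We have $\Phi_w=1/G_t$, $\Phi_z=-G_z/G_t$ and $\Phi_y=-G_y/G_t$. Since $wG_z=t^2z-t^4/2$,
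$$w\Phi_z+(z^2+|y|^2)\Phi_w=\frac{(z-t^2/2)^2+t^4/4+|y|^2}{G_t}\asymp Q:=S+\frac{|y|^2}{S}.$$
The function $Q$ is bounded. Since $Q\ge\max\{S,|y|\}$ and $|z|+|w|\le CS$, we have $R\le CQ$ and $R^2\le CSQ$.

Next, $|G_z|\le C|t|$ and $|G_y|\le C|t||y|$. Therefore
$$|d\Phi|\le \frac CS,\qquad|\Phi_y|^2\le C\frac{t^2|y|^2}{S^2}\le CQ .$$
The remainders in (3.1) thus contribute $O(R^3/S)=O(RQ)$ to $D_F\Phi$. For small $R$ we obtain $f_1\Phi\asymp Q$ and $|D_F\Phi|^2\le CQ$. ∎

### 3.2. Correctors on a trap

The following condition on the flow of $X$ depends on exponents $r\ge1$ and $\theta\in(0,1)$.

**(C)** The flow is minimal and has an invariant probability measure $\nu$ such that every $g\in C^r(N)$ with $\int g\,d\nu=0$ can be written as $g=X\psi$, with $\|\psi\|_{C^\theta}\le C\|g\|_{C^r}$.

Here $X\psi=g$ is meant along orbits or, equivalently, in the sense of distributions. Condition (C) implies that $\nu$ is the only invariant probability measure, and that it has full support.

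The next lemma is the classical small divisor estimate, in Rüssmann's form [23].

**Lemma 3.2.** *Let $\omega\in\mathbb R^n$ satisfy, for some $\gamma_0>0$ and $\tau\ge0$,*
$$|\langle l,\omega\rangle|\ge\gamma_0|l|^{-\tau}\qquad(l\in\mathbb Z^n\setminus\{0\}).\tag{3.3}$$
*Then the constant field $\omega$ on $\mathbb T^n$ satisfies* (C) *whenever $\theta<r-\tau$.*

*Proof.* Put $\hat\psi_l=\hat g_l/(2\pi i\langle l,\omega\rangle)$. The numbers $\langle l,\omega\rangle$ with $|l|\le2^{j+1}$ are separated by at least $\gamma_02^{-(j+2)\tau}$. So the sum of their inverse squares, over $l\neq0$, is $O(2^{2j\tau})$. Also, $\sum_{|l|\ge2^j}|\hat g_l|^2\le C2^{-2jr}\|g\|_{C^r}^2$. The Cauchy–Schwarz inequality gives
$$\sum_{2^j\le|l|<2^{j+1}}|l|^\theta|\hat\psi_l|\le C\,2^{j(\theta+\tau-r)}\|g\|_{C^r},$$
which is summable in $j$. ∎

**Lemma 3.3.** *Let $N$ be a trap of order $J\ge2/\theta$, and let $\psi\in C^\theta(N)$ satisfy $X\psi=g\in C^1(N)$. Then $\psi$ has a continuous extension $\Psi$ to a neighbourhood of $N$, smooth off $N$, with $|\Psi|\le\|\psi\|_\infty$ and*
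$$|D_F\Psi-g(q)\mathbf e_1|\le C\big(\|\psi\|_{C^\theta}+\|g\|_{C^1}\big)R .$$

*Proof.* Set $\Psi=\mathcal S_\sigma\psi(q)$ with $\sigma=R^{2/\theta}$, so that $\sigma^\theta=R^2$. We omit the norms from the estimates. By (2.2), $X\mathcal S_\sigma\psi=g+O(\sigma^\theta)$. By (2.1), the $q$-components of the remainders contribute $O(R^J\sigma^{\theta-1})=O(R^2)$. Differentiating $\sigma$ contributes $O(\sigma^{\theta-1}\cdot\sigma/R)=O(R)$. ∎

## 4. Aubry and Mather sets

In this section $N_1,\dots,N_K$ are disjoint traps of order $J\ge2/\theta$. They satisfy (C) with exponents $r,\theta$ and measures $\nu_j$. We fix disjoint coordinate neighbourhoods of the traps, a constant $C_0$, and a smooth function $U\ge0$ whose zero set is $\bigcup N_j$.

A smooth map $\zeta:M\to\mathbb R^m$ is *admissible* if there are numbers $s_j\in[-1,1]$ with $\max_js_j=1$ such that $|\zeta|\le C_0$ on $M$, and $|\zeta-s_j\mathbf e_1|\le C_0R^2$ on the neighbourhood of $N_j$. Given an admissible $\zeta$ and a function $h(x,\xi)$ with Legendre transform $h^*$, we consider
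$$L(x,u)=h^*(x,u)-\langle\zeta(x),u\rangle,\qquad\text{so that}\qquad L^*(x,\xi)=h(x,\zeta(x)+\xi).\tag{4.1}$$

### 4.1. Localization on the traps

**Proposition 4.1.** *There are $b,\varepsilon_0>0$ with the following property. Let $\zeta$ be admissible and $\|h-\frac12e^{-2bU}|\xi|^2\|_r\le\varepsilon_0$. Then $L$ satisfies* (L), *and there are a nonempty set $I\subset\{1,\dots,K\}$ and nowhere vanishing functions $\lambda_j\in C^1(N_j)$, $j\in I$, such that:*

*(i) $\mathcal A=\mathcal M=\bigcup_{j\in I}N_j$;*

*(ii) the Mather measures are the convex combinations of the measures $\mu_j$, $j\in I$, where $\mu_j$ is the normalized image of $\nu_j/|\lambda_j|$ under $q\mapsto(q,\lambda_j(q)\mathbf e_1)$;*

*(iii) critical subsolutions exist, and each of them calibrates all orbits of $\lambda_jX$ on $N_j$, for $j\in I$.*

*Proof.* Let $\varepsilon=\|h-\frac12e^{-2bU}|\xi|^2\|_r$ be small. Constants denoted by $C$ do not depend on $b,h,\zeta$. We proceed in four steps.

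**(1) The problem on a trap.** Consider a trap $N=N_j$ with $|s_j|\ge1/2$. By the symmetry noted after Definition 3.1, we may assume that $s=s_j\ge1/2$.

On $N$, the function $h$ is an $O(\varepsilon)$ perturbation of $\frac12|\xi|^2$. For $E\in[\frac1{10},1]$, the implicit function theorem gives a solution $\xi^E(q)$ of
$$h(q,\xi)=E,\qquad\partial_{\xi_i}h(q,\xi)=0\quad(2\le i\le m).$$
It satisfies $\xi^E=\sqrt{2E}\,\mathbf e_1+O(\varepsilon)$ in $C^1(N)$, and it is bounded in $C^{r-1}(N)$. Put $\lambda^E=\partial_{\xi_1}h(q,\xi^E)=\sqrt{2E}+O(\varepsilon)$.

Differentiating the first equation gives
$$d_q\xi_1^E=-\frac{(d_qh)(q,\xi^E)}{\lambda^E},\qquad\partial_E\xi_1^E=\frac1{\lambda^E}.$$
The first identity shows that $\xi^E_1=\sqrt{2E}+O(\varepsilon)$ in $C^r(N)$. The second shows that there is a unique $E_j=s^2/2+O(\varepsilon)$ with
$$\int\xi_1^{E_j}\,d\nu_j=s.\tag{4.2}$$
Write $\xi=\xi^{E_j}$ and $\lambda=\lambda_j=\lambda^{E_j}$. Then $\frac13\le\lambda\le2$ and $D_\xi h(q,\xi(q))=\lambda(q)\mathbf e_1$.

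By (C), there is $\psi$ with $X\psi=\xi_1-s$ and $\|\psi\|_{C^\theta}\le C\varepsilon$. Fenchel's equality gives
$$L(q,\lambda\mathbf e_1)+E_j=\lambda(\xi_1-s)=\lambda X\psi.\tag{4.3}$$
The measure $\mu_j$ is closed because $\nu_j$ is invariant. By (4.2) and (4.3), $\int L\,d\mu_j=-E_j$.

**(2) A subsolution near the trap.** With $\Phi$ and $\Psi$ as in Lemmas 3.1 and 3.3, and with $\delta>0$ small, set
$$\chi_j=\Psi+\sum_{i=1}^{m-1}\xi_{i+1}(q)\,y_i-\delta\Phi .$$
Off $N$ we have
$$\zeta+D_F\chi_j=\xi(q)+\beta,\qquad \beta=-\delta D_F\Phi+O(\varepsilon R+R^2).$$
Since $e^{-2bU}\le1$, with equality on $N$, we have $h(x,\cdot)\le h(q,\cdot)+C\varepsilon R$ on bounded sets. Taylor's formula gives $h(q,\xi(q)+\beta)\le E_j+\lambda\beta_1+|\beta|^2$. Hence
$$h(x,\zeta+D_F\chi_j)\le E_j-\tfrac\delta3f_1\Phi+2\delta^2|D_F\Phi|^2+C(\varepsilon R+R^2).$$
Using (3.2), first choose $\delta$ so that the third term is at most $\frac\delta6f_1\Phi$. Then choose a radius $\rho$ and an upper bound for $\varepsilon$ so that, for some $c_1>0$,
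$$h(x,\zeta+D_F\chi_j)\le E_j-c_1R\qquad(0<R\le\rho).\tag{4.4}$$
These choices do not depend on $b$.

If $|s_j|<1/2$, set $\chi_j=0$. For small $\rho$ and $\varepsilon$, we then have $h(x,\zeta)\le1/4$ on $\{R\le\rho\}$.

**(3) A global subsolution.** Multiply each $\chi_j$ by a cutoff equal to $1$ for $R\le\rho/2$ and supported in $\{R<\rho\}$. Let $\chi$ be the sum of these products. It is continuous, and it is $C^1$ off the traps. There it satisfies $|\zeta+D_F\chi|\le C_1$, with $C_1$ independent of $b$. The traps have codimension at least three, so this bounded gradient is also the distributional one.

Choose $b$ so that $C_1e^{-bU}\le1/2$ outside the sets $\{R<\rho/2\}$. Finally, choose $\varepsilon_0$ so small that (L) holds and $h(x,\zeta+D_F\chi)\le1/4$ outside these sets.

Let $E=\max E_j=\frac12+O(\varepsilon)$, and let $I$ be the set of indices attaining this maximum. By (4.4), there is $c_2>0$ such that
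$$L^*(x,D_F\chi)+W\le E\quad\text{a.e.},\qquad W=c_2\operatorname{dist}\Big(\cdot\,,\bigcup_{j\in I}N_j\Big).$$
Lemma 2.2 and step (1) show that $\alpha=E$, that $\chi$ is a critical subsolution, and that $\mu_j$ is a Mather measure for $j\in I$.

By (4.3), $\chi$ calibrates the orbits of $\lambda_jX$ for $j\in I$. If $\chi'$ is another critical subsolution, then $\chi'-\chi$ is nonincreasing along these orbits. They are recurrent, so $\chi'-\chi$ is constant along them. This proves (iii).

**(4) Identification of the sets.** Let $\mu$ be a Mather measure. Lemma 2.2 gives $\int W\,d\mu=0$, so $\mu$ lies over $\bigcup_{j\in I}N_j$. Test its closedness with $y_i\varphi(q)$ and with $\varphi(q)$, both cut off near $N_j$. This gives
$$\int_{N_j\times\mathbb R^m}u_{i+1}\varphi\,d\mu=0,\qquad\int_{N_j\times\mathbb R^m}u_1X\varphi\,d\mu=0.\tag{4.5}$$
By approximation we may take $\varphi=\xi_{i+1}$ in the first identity. By (2.2) we may take $\varphi=\psi$ in the second. Hence $\int\langle\xi-\zeta,u\rangle\,d\mu=0$, and
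$$0=\int(L+E)\,d\mu=\int\big[h^*(q,u)+h(q,\xi(q))-\langle\xi(q),u\rangle\big]d\mu .$$
The last integrand is nonnegative, and it vanishes only at $u=\lambda_j(q)\mathbf e_1$. So $\mu$ is carried by these graphs. By (4.5), the projection of $|\lambda_j|\mu$ to $N_j$ is invariant, and thus it is a multiple of $\nu_j$. This proves (ii) and the formula for $\mathcal M$.

Let $x\in N_j$ with $j\in I$. The calibrated orbit of $x$ returns arbitrarily close to $x$ at arbitrarily large times. Close it by a short horizontal path with $|u|\le1$. The integrals of $L+\alpha$ over the resulting loops tend to zero, and they are nonnegative over every loop. So $x\in\mathcal A$.

Conversely, let $x\in\mathcal A$. Take loops $\gamma_l$ at $x$ whose durations tend to infinity, with $\int(L+\alpha)\,dt\to0$. Lemma 2.2 gives $\int W(\gamma_l)\,dt\to0$. It also bounds $\int_0^1(L+\alpha)\,dt$ by $2\|\chi\|_\infty+o(1)$. So the loops are equicontinuous on $[0,1]$, and $W(x)=0$. This proves (i). ∎

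The measures $\mu_j$ are invariant under $C^1$ flows, so they are also strongly closed in the sense of [8]. The definition of Mather measures used there therefore gives the same sets.

### 4.2. Abnormality and regularity of critical subsolutions

Fix a smooth function $B$ on $M$ with $B=y_1+O(R^2)$ near each trap.

**Proposition 4.2.** *There are $\varepsilon_1,\varepsilon_2>0$ such that the following holds, with $a^2=(1+\varepsilon_1B)e^{-2bU}>0$. If $\zeta$ is admissible and $\|h-\frac12a^2|\xi|^2\|_r\le\varepsilon_2$, then Proposition 4.1 applies and:*

*(i) every nontrivial arc of an orbit of $\lambda_jX$, $j\in I$, is strictly abnormal;*

*(ii) no critical subsolution is Hölder continuous with exponent larger than $1/2$ near any point of $\mathcal A$;*

*(iii) if the traps are circles, $k=m-1$, and all the remainders in (3.1) are $O(R^4)$, then no critical subsolution has a continuous horizontal gradient.*

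*Proof.* Choose $\varepsilon_1$ small, and then $\varepsilon_2$ much smaller than $\varepsilon_1$. Fix $j\in I$ and assume, as before, that $s=s_j\ge1/2$.

Since $a=1$ on $N_j$, step (1) above gives $\xi=s\mathbf e_1+O(\varepsilon_2)$ in $C^1$. The differentials of $U$ and $\zeta$ vanish on $N_j$, and $D_xh^*=-D_xh$ at Legendre dual points. So, at $(q,\lambda(q)\mathbf e_1)$,
$$\partial_{y_1}L=-\tfrac12\varepsilon_1s^2+O(\varepsilon_2),\qquad\partial_zL=O(\varepsilon_2),\qquad\partial_{u_2}L=\xi_2(q).$$
Let $(\gamma,u)$ be an orbit of $\lambda X$ with its control. For every $C^1$ function $v\ge0$ with compact support, integration by parts gives
$$\int\big(\partial_{y_1}L\,v+\partial_{u_2}L\,\dot v\big)dt=\int\big(\partial_{y_1}L-\lambda X\xi_2\big)v\,dt\le-\frac{\varepsilon_1}{10}\int v\,dt.\tag{4.6}$$

*(i)* By (3.1), the covector $dw$ is a dual arc along $\gamma$ that annihilates every $f_i$. So $\gamma$ is singular.

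Take $v\not\equiv0$ supported inside a given arc. Consider the controls $u+\sigma\dot v\,\mathbf e_2$, with the same initial point. Since $\partial_{y_1}f_1=0$ on $N_j$, the first variation of the state is $v\,\partial_{y_1}$. So the endpoint moves by $O(\sigma^2)$. By (4.6), the first variation of the action is negative.

Along a normal arc, the first variation of the action equals the final covector applied to the first variation of the endpoint. It would therefore be zero. So the arc is not normal.

*(ii)* Apply the same variation to an arc ending at a given point $x\in N_j$, and let $x_\sigma$ be the new endpoint. Every critical subsolution $\chi$ calibrates $\gamma$. Hence, for some $c_3>0$ and all small $\sigma>0$,
$$\chi(x_\sigma)-\chi(x)\le-c_3\sigma,\qquad\operatorname{dist}(x_\sigma,x)\le C\sigma^2 .$$

*(iii)* Choose the coordinate $q$ so that $X=\partial_q$. The solution of $Z''=Z^2$ with $Z(0)=0$ and $Z'(0)=-1$ returns to zero transversally in finite time. So we can fix $\vartheta_1>0$, a small nonzero function $Y\ge0$ in $C_c^\infty(0,\vartheta_1)$, and a solution of
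$$Z''=Z^2+Y^2,\qquad Z(0)=Z(\vartheta_1)=0,\qquad Z'(0)=-1 .$$
For small $\sigma>0$, put $\vartheta(t)=\sigma\int_0^tu_1$ and $v=\sigma^2Y(\vartheta)$. Define $T\asymp1/\sigma$ by $\vartheta(T)=\vartheta_1$. Let $\gamma_\sigma$ be the trajectory with control $u+\dot v\,\mathbf e_2$ that starts at $(q,y,z,w)=(\gamma(0),0,0,-\sigma^3)$.

As functions of $\vartheta$, the variables $(\sigma^{-2}y,\sigma^{-2}z,\sigma^{-3}w)$ solve the equations satisfied by $(Y\mathbf e_1,Z,Z')$, up to errors $O(\sigma^4)$. Gronwall's lemma gives, on $[0,T]$,
$$y=v\mathbf e_1+O(\sigma^6),\quad z=\sigma^2Z(\vartheta)+O(\sigma^6),\quad w=O(\sigma^3),\quad q=\gamma(t)+O(\sigma^7).\tag{4.7}$$
The difference between the Lagrangians along $\gamma_\sigma$ and along $\gamma$ is therefore
$$\partial_{y_1}L\,v+\partial_{u_2}L\,\dot v+\partial_zL\,z+o(\sigma^2).$$
Moreover, $\int v\,dt\asymp\sigma$ and $\int|z|\,dt\le C\sigma$, with absolute constants. If $\varepsilon_2/\varepsilon_1$ is small, (4.6) and the calibration of $\gamma$ give, for some $c_4>0$,
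$$\big[\chi(\gamma_\sigma(T))-\chi(\gamma(T))\big]-\big[\chi(\gamma_\sigma(0))-\chi(\gamma(0))\big]\le-c_4\sigma.\tag{4.8}$$

Now give $q,y,w,z$ the weights $1,1,3,4$. Under the corresponding dilations centred at a point of $N_j$, the rescaled fields converge to $\partial_q+w\partial_z+|y|^2\partial_w$ and $\partial_{y_i}$. The convergence is smooth and uniform in the centre, and the limit fields satisfy the Hörmander condition. By (4.7) and the ball-box theorem [3, 22], for $t=0$ and $t=T$ the points $\gamma(t)$ and $\gamma_\sigma(t)$ are joined by a horizontal path of length $O(\sigma)$.

The $q$ and $y$ components of (3.1) show that the control of such a path has integral $o(\sigma)$. Suppose that $D_F\chi$ is continuous. By Lemma 2.1, the increment of $\chi$ along the path is the integral of $D_F\chi$ against the control, so it is $o(\sigma)$. This contradicts (4.8). ∎

## 5. Systems on the torus

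We can now state the main result.

**Theorem 5.1.** *Let $m\ge2$, $n\ge1$ and $d\ge m+n+1$. Let $\omega\in\mathbb R^n$ satisfy (3.3), and let $r\ge1$, $r>\tau$. There exist*

- *real-analytic fields $f_1,\dots,f_m$ on $\mathbb T^d$ satisfying* (F),
- *disjoint affinely embedded copies $N_1,\dots,N_{2d}$ of $\mathbb T^n$, on each of which $f_1$ is the constant field $\omega$, with value $\omega_j\in\mathbb R^d$ on $N_j$,*
- *a real-analytic function $a>0$ and a number $\varepsilon>0$,*

*with the following property. Let $\kappa\in\{0,1\}$, and let $L$ be close to $|u|^2/(2a^2)-\kappa u_1$ in the sense that*
$$\big\|L^*-\tfrac12a^2|\xi+\kappa\mathbf e_1|^2\big\|_r<\varepsilon .$$
*Let $c\in\mathbb R^d$ be arbitrary if $\kappa=1$, and assume $\max_j\langle c,\omega_j\rangle\ge1$ if $\kappa=0$. Then:*

*(i) $\mathcal A(c)=\mathcal M(c)$ is a nonempty union of tori $N_j$. Each of these tori carries exactly one Mather measure, which is the invariant measure of a time change $\lambda_jf_1$ of the linear flow. All Mather measures are convex combinations of these.*

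*(ii) Every nontrivial arc of an orbit of $\lambda_jf_1$ in these tori is strictly abnormal. In particular, when $L^*\in C^2$, no Mather measure is the image of an invariant measure of the Hamiltonian flow under $(x,p)\mapsto(x,D_\xi L^*(x,F^*p))$.*

*(iii) No critical subsolution for $L_c$ is Hölder continuous with exponent larger than $1/2$ near any point of $\mathcal A(c)$. If $n=1$ and $d=m+2$, none has a continuous horizontal gradient.*

The following lemma provides the vector fields.

**Lemma 5.1.** *Let $m,n,d,\omega$ be as in Theorem 5.1, and let $J\ge4$. There are analytic fields on $\mathbb T^d$ satisfying* (F) *with $2d$ disjoint traps $N_j\cong\mathbb T^n$ on which $X=\omega$. The trap coordinates are affine, and all remainders are $O(R^J)$. The vectors $\omega_1,\dots,\omega_d$ form a basis of $\mathbb R^d$, and $\omega_{d+j}=-\omega_j$. The functions $U$ and $B$ of Section 4 can be chosen analytic.*

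*Proof.* Define linear maps $\iota_j:\mathbb R^n\to\mathbb R^d$ by
$$\iota_1q=(q,0),\qquad\iota_jq=\iota_1q+q_1\mathbf e_j\quad(2\le j\le d),\qquad\iota_{d+j}=-\iota_j .$$
They induce embeddings of $\mathbb T^n$. The vectors $\omega_j=\iota_j\omega$, $j\le d$, form a basis because the first component of $\omega$ is nonzero.

Put $P_j=\iota_j\mathbb R^n$. Each sum $P_i+P_j$ is a rational subspace of dimension at most $n+2<d$. So suitable translates $N_j=p_j+\iota_j\mathbb T^n$ are pairwise disjoint.

Choose independent constant fields $f_2,\dots,f_m$ whose span $P$ meets each $P_j$ only at $0$, and such that $f_2$ has rationally independent components. Complete them to a basis of a complement of $P_j$. This gives affine coordinates $(q,y,z,w)$ near $N_j$, with $k=d-n-2\ge m-1$ and $f_{i+1}=\partial_{y_i}$.

Near $N_j$ put
$$\tilde f=\omega_j+w\partial_z+(z^2+|y|^2)\partial_w .$$
We have $\omega_j\notin P$, and $\mathbb R^d\setminus P$ is connected. So $\tilde f$ extends to a smooth map $\mathbb T^d\to\mathbb R^d\setminus P$. To see this, deform it radially to the constant $\omega_j$, and then along a path to a fixed vector.

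We next replace $\tilde f$ by an analytic map. Let $l_1,\dots,l_{d-n}$ be a basis of the lattice $\mathbb Z^d\cap P_j^\perp$, and set
$$U_j=\sum_i\sin^2\pi\langle l_i,x-p_j\rangle,\qquad U=\prod_jU_j .$$
Then $U_j$ vanishes exactly on $N_j$, and $U_j\asymp R^2$ near it. The functions $\sin2\pi\langle l_i,x-p_j\rangle$ are local coordinates in the variables $(y,z,w)$. So a polynomial $g_j$ in these functions agrees with $\tilde f$ up to $O(R^{2J+1})$ near $N_j$. The map
$$g=\frac{\sum_jU_j^{-J-1}g_j}{\sum_jU_j^{-J-1}}$$
extends analytically to $\mathbb T^d$, and it has this property at every $N_j$. Thus $(\tilde f-g)/U^J$ is continuous. Approximate it uniformly by a trigonometric polynomial $g'$, and put $f_1=g+U^Jg'$. Then $f_1$ avoids $P$, and $f_1-\tilde f=O(R^J)$ near each trap. The formula for $g$, applied to $y_1$ in place of $\tilde f$, gives $B$.

It remains to check the Hörmander condition. The brackets $\operatorname{ad}_{f_2}^if_1(x)$, $i\ge0$, are the derivatives at $0$ of the analytic map $t\mapsto f_1(x+tf_2)$. A covector annihilating all of them annihilates $f_1$ on a dense line. It therefore annihilates every $\omega_j$, and so it is zero. ∎

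*Proof of Theorem 5.1.* Choose $0<\theta<\min\{1,r-\tau\}$, and apply Lemma 5.1 with $J\ge\max\{4,2/\theta\}$. By Lemma 3.2, the traps satisfy (C). The function $\|c\|=\max_j\langle c,\omega_j\rangle$ is a norm on $\mathbb R^d$.

Near $N_j$, the form $\langle c,dx\rangle$ is the sum of $\langle c,\iota_jdq\rangle$ and the differential of a linear function of $(y,z,w)$. Cut off these linear functions and subtract their differentials. This gives a cohomologous form $\eta_c$, depending linearly on $c$, such that
$$F^*\eta_c=\langle c,\omega_j\rangle\mathbf e_1+O(\|c\|R^2)\quad\text{near }N_j .$$
Set
$$\Lambda=\kappa+\|c\|\ge1,\qquad\zeta=\frac{F^*\eta_c+\kappa\mathbf e_1}{\Lambda},\qquad s_j=\frac{\kappa+\langle c,\omega_j\rangle}{\Lambda}.$$
Then $\zeta$ is admissible, with a constant $C_0$ independent of $c$ and $\kappa$. Let $a$ and $\varepsilon_2$ be given by Proposition 4.2 for this $C_0$, and put
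$$h(x,\xi)=\Lambda^{-2}L^*(x,\Lambda\xi-\kappa\mathbf e_1).$$
The definition of the norm gives $\|h-\frac12a^2|\xi|^2\|_r\le C\varepsilon$, uniformly in $c$. We choose $\varepsilon$ so that $C\varepsilon\le\varepsilon_2$.

The Lagrangian (4.1) is now
$$h^*(x,v)-\langle\zeta,v\rangle=\Lambda^{-2}\big[L(x,\Lambda v)-\langle F^*\eta_c,\Lambda v\rangle\big].$$
Up to a constant factor and a linear change of time, this is $L_c$ plus the total derivative of a smooth function. These operations preserve the projected Aubry and Mather sets and the normality of arcs. They rescale the controls in Mather measures. They change critical subsolutions only by a factor and a smooth function. So Propositions 4.1 and 4.2 give (i), (iii) and the first claim of (ii).

Finally, suppose that a Mather measure were the image of an invariant measure. Almost every Hamiltonian orbit would then project to an orbit of some $\lambda_jf_1$. That orbit would be normal, which is impossible. ∎

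**Corollary 5.1 (Failure of the nonholonomic Mañé conjecture).** *For every $r>1$ there are two analytic fields on $\mathbb T^5$ satisfying* (F), *and an analytic Lagrangian $L$ satisfying* (L), *with the following property. For all potentials $V$ small in $C^r$ and all $c\in\mathbb R^5$, no Mather measure of $(L+V)_c$ gives positive mass to a periodic orbit or an equilibrium.*

*Proof.* Take $m=n=2$, $\kappa=1$ and $\omega=(1,\frac{1+\sqrt5}2)$, for which $\tau=1$. The projected Mather measures are absolutely continuous with respect to area on a union of two-tori. ∎

For a sub-Riemannian metric $g$ on the distribution, the *stable norm* is $\|e\|_g=\lim_{t\to\infty}d_g(0,te)/t$, where $d_g$ is the distance in $\mathbb R^d$. A geodesic is *minimal* if its lift to $\mathbb R^d$ minimizes length between any two of its points.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $g$ be any metric sufficiently $C^r$-close to $|u|^2/a^2$. The unit ball of its stable norm is the polytope*
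$$\operatorname{conv}\{\pm\omega_j/\ell_j\},\qquad\ell_j=\int_{N_j}|f_1|_g\,d\nu_j .$$
*If $n\ge2$, its vertices have irrational directions, and $g$ has no closed minimal geodesic.*

*Proof.* Apply the theorem to $L=\frac12|u|_g^2$, with $\kappa=0$. By homogeneity it covers every $c\ne0$. In step (1) of Proposition 4.1 we have $\xi_1^E=\sqrt{2E}\,|f_1|_g$. So (4.2) gives
$$\sqrt{2\alpha(c)}=\max_j\frac{|\langle c,\omega_j\rangle|}{\ell_j}.$$
If $\alpha(c)=1/2$, testing a critical subsolution on unit speed paths gives $\langle c,e\rangle\le\|e\|_g$. Thus the stable unit ball is contained in the polytope.

Conversely, following $\pm f_1$ on $N_j$ for a time $t$ produces the displacement $\pm t\omega_j$, with length $\ell_jt+o(t)$. Such arcs can be joined by paths of bounded length. This gives the other inclusion.

Suppose that a closed geodesic of length $T$ and homology class $e$ is minimal. Then $\|e\|_g=T$, so there is $c$ with $\alpha(c)=1/2$ and $\langle c,e\rangle=T$. The measure carried by the unit speed geodesic has $L_c$-action $-1/2$, so it is a Mather measure. For $n\ge2$ this contradicts Theorem 5.1(i). ∎

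## 6. Persistent Mather dynamics

The arithmetic assumption in Theorem 5.1 cannot be removed by a different construction.

**Definition 6.1 (Persistent flow).** Let $X$ be a smooth nowhere vanishing field on a closed connected manifold $N$. We call $X$ *persistent* if there are a closed manifold $M$ containing $N$ as a submanifold, fields satisfying (F), and a smooth $L$ satisfying (L), with the following property. For every $V$ in a neighbourhood of $0$ in $C^\infty(M)$, the Lagrangian $L+V$ has $\mathcal M=N$, and $F(x)u$ is a positive multiple of $X(x)$ at every $(x,u)\in\widetilde{\mathcal M}$.

**Theorem 6.1.** *The field $X$ is persistent if and only if its flow is minimal and, for some $\theta>0$, every $g\in C^\infty(N)$ is of the form $X\psi+\mathrm{const}$ with $\psi\in C^\theta(N)$. In that case one can take $M=N\times\mathbb T^3$ and two controls. A linear flow on a torus is persistent if and only if its frequency satisfies (3.3) for some $\gamma_0$ and $\tau$.*

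*Proof.* **(1) Sufficiency.** We may assume that $\theta<1$. Let $\nu$ be an invariant probability measure. By minimality, $\psi$ is unique once we require it to have mean zero. The linear map $g\mapsto\psi$ from $C^\infty$ to $C^\theta$ has closed graph. It is therefore bounded by a $C^r$ norm, for some integer $r\ge1$. By density, (C) holds.

Let $Y_1,\dots,Y_p$ be vector fields spanning $TN$, and let $J\ge2/\theta$ be an integer. On $N\times(\mathbb R/2\pi\mathbb Z)^3$ put
$$f_1=X+\sin w\,\partial_z+(\sin^2y+\sin^2z)\,\partial_w+\sum_{l=1}^p(\sin y)^{J+l}\,Y_l,\qquad f_2=\partial_y.\tag{6.1}$$
These fields are everywhere independent, and $N\times\{0\}$ is a trap of order $J$.

The analytic functions $1$, $\sin^2y$ and $(\sin y)^{J+l}$ are linearly independent. Hence $\partial_w$ and all the $Y_l$ are combinations, with smooth coefficients, of the fields $\operatorname{ad}^i_{f_2}f_1$, $i\ge1$. Bracketing $f_1$ once and twice with $\partial_w$ gives $\cos w\,\partial_z$ and $-\sin w\,\partial_z$. So (F) holds.

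Proposition 4.1, with $\zeta=\mathbf e_1$ and $h=\frac12e^{-2bU}|\xi|^2-V$, now shows that $X$ is persistent.

**(2) Necessity.** Let $\alpha_V$ be the critical value of $L+V$, and let $\chi_V$ be a critical subsolution. The functions $\chi_V$ are Hölder continuous, with an exponent that depends only on $F$.

Write $X=F\bar u$ on $N$. Dirac masses at points $(q,0)$ are closed, and they are not Mather measures. So $L(q,0)+V(q)+\alpha_V>0$. On the open set where $L(q,0)+E>0$, the function
$$\ell(q,E)=\min_{t>0}\frac{L(q,t\bar u(q))+E}{t}$$
has a unique and nondegenerate minimum point $t$. So $\ell$ is smooth, and $\partial_E\ell=1/t>0$.

Put $\ell_V=\ell(\cdot,\alpha_V+V)$, and let $\phi_t$ be the flow of $X$. Test $\chi_V$ on the orbits of $X$, travelled at the minimizing speed. For $T>0$ this gives
$$D_T:=\int_0^T\ell_V\circ\phi_t\,dt-\chi_V\circ\phi_T+\chi_V\ge0 .$$

On the support of a Mather measure $\mu$ we have $u=t\bar u(q)$ with $t>0$. Since $\mu$ is closed, the projection $\nu$ of $t\mu$ is $X$-invariant, and
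$$\int\ell_V\,d\nu\le\int(L+V+\alpha_V)\,d\mu=0 .$$
Thus the continuous function $D_T$ vanishes on the support of $\nu$. The union of these supports is dense in $N$. Therefore
$$X\chi_V=\ell_V\quad\text{on }N.\tag{6.2}$$

Fix an invariant probability measure $\nu_0$ and a smooth $g$ with $\int g\,d\nu_0=0$. For small $\delta>0$, the implicit function theorem gives a small smooth potential $V$ with
$$\ell(\cdot,\alpha_0+V)=\ell_0+\delta g\quad\text{on }N.$$
By (6.2), both $\ell(\cdot,\alpha_0+V)$ and $\ell(\cdot,\alpha_V+V)$ have mean zero for $\nu_0$. Since $\partial_E\ell>0$, we get $\alpha_V=\alpha_0$. Hence $\delta g=X(\chi_V-\chi_0)$, as required.

It follows that $X$ is uniquely ergodic. Its invariant measure has full support because $\mathcal M=N$. So the flow is minimal.

**(3) Linear flows.** Lemma 3.2 gives one implication. For the other, apply the estimate in (C) to the real and imaginary parts of $e^{2\pi i\langle l,q\rangle}$. This gives $|\langle l,\omega\rangle|^{-1}\le C|l|^r$. ∎

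We end with an explicit system.

**Example 6.1.** On $(\mathbb R/2\pi\mathbb Z)^4$ consider
$$\dot q=u_1,\qquad\dot y=u_2,\qquad\dot z=u_1\sin w,\qquad\dot w=u_1(\sin^2y+\sin^2z),$$
with the Lagrangian
$$L=\tfrac12e^{2b(3-\cos y-\cos z-\cos w)}|u|^2-u_1+V .$$
Condition (F) is checked as for (6.1). By Proposition 4.1, for a suitable $b$ and every $V$ small in $C^1$, the Aubry set is the circle $\{y=z=w=0\}$.

Here $\xi_2=0$, so the first variation in (4.6) is $\int\partial_yV\,v\,dt$. Thus the closed orbit is strictly abnormal unless $\partial_yV$ vanishes identically on the circle. It is therefore strictly abnormal for an open and dense set of small potentials.

Now add a fifth variable, with
$$\dot q_2=\Big(\tfrac{1+\sqrt5}2+\sin^5y\Big)u_1 .$$
For a suitable $b$ and every $V$ small in $C^2$, the Aubry set is the quasi-periodic two-torus $\{y=z=w=0\}$.

## References

[1] I. Babenko, F. Balacheff, *Sur la forme de la boule unité de la norme stable unidimensionnelle*, Manuscripta Math. 119 (2006).

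[2] V. Bangert, *Minimal geodesics*, Ergodic Theory Dynam. Systems 10 (1990).

[3] A. Bellaïche, *The tangent space in sub-Riemannian geometry*, in Sub-Riemannian Geometry, Progr. Math. 144, Birkhäuser, 1996.

[4] P. Bernard, *Existence of $C^{1,1}$ critical sub-solutions of the Hamilton–Jacobi equation on compact manifolds*, Ann. Sci. École Norm. Sup. 40 (2007).

[5] B. Bonnard, C. Mendico, *Singular Aubry–Mather sets for a homogeneous single-input control system*, arXiv:2610.24145.

[6] R. Bryant, L. Hsu, *Rigidity of integral curves of rank 2 distributions*, Invent. Math. 114 (1993).

[7] P. Cannarsa, C. Mendico, *Asymptotic analysis for Hamilton–Jacobi equations associated with sub-Riemannian control systems*, J. Differential Equations 332 (2022).

[8] P. Cannarsa, C. Mendico, *Aubry–Mather theory for optimal control systems with nonholonomic constraints*, arXiv:2306.03808.

[9] Y. Chitour, F. Jean, E. Trélat, *Genericity results for singular curves*, J. Differential Geom. 73 (2006).

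[10] G. Contreras, *Proof of the $C^2$ Mañé's conjecture on surfaces*, preprint, 2024.

[11] A. Fathi, A. Siconolfi, *Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation*, Invent. Math. 155 (2004).

[12] A. Figalli, L. Rifford, *Closing Aubry sets I*, Comm. Pure Appl. Math. 68 (2015).

[13] K. O. Friedrichs, *The identity of weak and strong extensions of differential operators*, Trans. Amer. Math. Soc. 55 (1944).

[14] D. Gomes, *Hamilton–Jacobi methods for vakonomic mechanics*, NoDEA 14 (2007).

[15] G. A. Hedlund, *Geodesics on a two-dimensional Riemannian manifold with periodic coefficients*, Ann. of Math. 33 (1932).

[16] M. Jotz, *Hedlund metrics and the stable norm*, arXiv:0806.3499.

[17] A. Katok, *Cocycles, cohomology and combinatorial constructions in ergodic theory*, Proc. Sympos. Pure Math. 69 (2001).

[18] W. Liu, H. J. Sussmann, *Shortest paths for sub-Riemannian metrics on rank-two distributions*, Mem. Amer. Math. Soc. 118 (1995).

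[19] R. Mañé, *Generic properties and problems of minimizing measures of Lagrangian systems*, Nonlinearity 9 (1996).

[20] J. N. Mather, *Action minimizing invariant measures for positive definite Lagrangian systems*, Math. Z. 207 (1991).

[21] R. Montgomery, *Abnormal minimizers*, SIAM J. Control Optim. 32 (1994).

[22] A. Nagel, E. M. Stein, S. Wainger, *Balls and metrics defined by vector fields I*, Acta Math. 155 (1985).

[23] H. Rüssmann, *On optimal estimates for the solutions of linear partial differential equations of first order with constant coefficients on the torus*, Lecture Notes in Phys. 38, Springer, 1975.

[24] H. Sánchez Morgado, *Weak KAM theory for subriemannian Lagrangians*, arXiv:2201.00843.
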